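# Stochastic Coloring by Sweeps: Graphs Whose Mixing Time Depends on the Arithmetic of the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph partitioning algorithm *StochColor* begins by sweeping a noisy voter process over the nodes. We study how many sweeps the process needs to reach its steady state, for a fixed number of colors and a fixed error. On an explicit sequence of weighted complete bipartite graphs with $N$ nodes, swept one side after the other, the answer depends on the arithmetic of the noise $\beta$. It is $\Theta(\log N)$ for every rational $\beta$, and it is bounded exactly when $(1-\beta)^2$ is irrational and not a Liouville number. No graph allows a gap of larger order. Both statements follow from one formula for the mixing time in terms of algebraic approximations to $\lambda=(1-\beta)^2/2$. We also give unweighted bipartite graphs on which, for every algebraic $\beta$, the mixing time is asymptotic to $\log N/(4\log M(\lambda))$, where $M$ is the Mahler measure.

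*Key words and phrases.* Noisy voter model, systematic scan, mixing time, Mahler measure.

## 1. Introduction

*StochColor* (Pathak, Banerjee and Srivastava 2010) partitions a weighted graph by means of a random coloring process. An updated node takes a uniform color with probability $\beta$, and otherwise copies a random neighbor. Pathak et al. bound the mixing time when the node to update is drawn at random. Their Algorithm 1 spends the same number of updates on
$$I=\frac{W}{w_{\min}\beta N}\log\frac N\epsilon$$
sweeps through all $N$ nodes, where $W$ and $w_{\min}$ are the total and the least weighted degree. They also remark that raising $\beta$ improves mixing.

It is natural to look for a sharper count that follows the true mixing time of a given graph. This paper shows that such a count has to depend on the number theory of $\beta$. Fix the number of colors $q\ge2$ and the error $\epsilon\in(0,1)$, and put $\lambda=(1-\beta)^2/2$. For each $\kappa\in(0,1/2)$ we construct weighted complete bipartite graphs $G_n$, independent of $\beta$, $q$ and $\epsilon$, and sweep them one side after the other. Theorem 1 gives a formula $T$ for their mixing time, with additive error $O(\log(2+T))$. It has the following consequences.

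- For $\kappa>1/4$, the mixing time is $\Theta(\log N)$ at every rational $\beta$. It is bounded exactly when $\lambda$ is irrational and not Liouville, and hence for almost every $\beta$.
- For rational $\beta$ and $0<\gamma<1/2$, take $\kappa>\max(\gamma,1/4)$. Moving $\beta$ by $N^{-\gamma}$, in either direction, takes the mixing time from $\Theta(\log N)$ to $O(1)$. The exponent $1/2$ is optimal over all graphs.
- For $\kappa>1/4$, no valid bound that is non-increasing in $\beta$ improves the order of $I$ on $G_n$. Yet $I$ is too large there by a factor of order $\log N$ for almost every $\beta$.

Theorem 2 shows that dependence on arithmetic also occurs without edge weights. All results concern the first loop of the algorithm. We make no claim about the annealing stage or the quality of the partitions.

The mechanism is as follows. In each sweep a few heavy nodes add one integer digit to the color frequencies of a set of $n$ nodes. The set stores these digits as an expansion in powers of $\lambda$, readable to precision $n^{-1/2}$. The chain mixes once the possible expansions are dense at that scale. When $\lambda$ is algebraic of low degree, many expansions coincide, and this takes much longer.

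Section 2 reviews earlier work. Section 3 gives the construction and proves the formula. Section 4 derives the consequences and treats unweighted graphs, and Section 5 lists open questions.

## 2. Related Work

The coloring process is the noisy voter model (Granovsky and Madras 1995). In continuous time it mixes in time $O(\log N)$ (Ramadas 2014). Cox, Peres and Steif (2016) proved cutoff at $\frac1{2\beta}\log N$ for two colors, when the underlying walk has bounded rates and a nearly uniform stationary law. Caddeo and Lubetzky (2025) obtained the same worst-case time for any number of colors on graphs of subexponential growth, and treated every initial state. Cox et al. also showed that the star mixes in bounded time from the constant state, though not from the worst state. Their example, in which one node drives a large population, is the nearest precursor of ours. These worst-case times vary smoothly with the noise.

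For sweeps, logarithmic upper bounds under a Dobrushin condition are standard (Dyer, Goldberg and Jerrum 2008), and Lemma 1 below is an instance. Cutoff is known for the mean-field Potts model at high temperature (Blanca and Rafid 2026). Ding and Peres (2013) and Hermon and Peres (2018) showed that changing selected edge weights by a bounded factor can change the order of the mixing time of a random walk. Here the graphs stay fixed, a single scalar moves, and the jumps occur on a dense set.

Random sums $\sum\pm\lambda^s$ are known to be sensitive to the arithmetic of $\lambda$ (Erdős 1939; Garsia 1962; Solomyak 1995). Breuillard and Varjú (2020) related their entropy to the Mahler measure. Arithmetic also governs walks generated by an irrational rotation (Su 1998) and the chains $x\mapsto ax+b$ modulo an integer (Chung, Diaconis and Graham 1987; Eberhard and Varjú 2021; Breuillard and Varjú 2022). In those chains the arithmetic is part of the state space. We know of no earlier result of this kind for a voter model or spin system.

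Our lower bound uses Garsia's separation argument. Lemma 3 adapts the Hankel matrix method of Davenport and Schmidt (1969). Schleischitz (2017) proves related statements at the level of Diophantine exponents.

## 3. Proposed Construction

**3.1. The sweep chain.** Consider a graph with $N$ nodes, positive edge weights and no isolated nodes. Put $\theta=1-\beta$ and $\lambda=\theta^2/2$. An updated node takes a *fresh* uniform color from $\{1,\dots,q\}$ with probability $\beta$. Otherwise it copies a neighbor chosen in proportion to edge weight. A *sweep* updates every node once, in a fixed order.

Let $X_t$ be the coloring after $t$ sweeps. All transition probabilities are positive, so there is a unique steady state $\pi$. With $\mathrm{TV}$ denoting total variation distance between laws, define
$$\mathrm{dist}(t)=\max_{X_0}\mathrm{TV}(X_t,\pi),\qquad \tau(\epsilon)=\min\{t:\mathrm{dist}(t)\le\epsilon\}.$$

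**Lemma 1.** On every graph and for every order, $\mathrm{dist}(t)\le N\theta^t$.

*Proof.* Run two copies with the same coins, fresh colors and chosen neighbors. We call this the *identity coupling*. Suppose every node disagrees with probability at most $p$ before a sweep. By induction along the order, every node disagrees with probability at most $\theta p$ after its update. A union bound finishes the proof. **Q.E.D.**

Since $W\ge Nw_{\min}$ and $\log(1/\theta)\ge\beta$, it follows that $\lceil I\rceil$ sweeps always suffice.

**3.2. The graphs and their mixing time.** Fix $\kappa\in(0,1/2)$ and put $K=\lceil n^\kappa\rceil$, where $n$ is large enough that $K\ge12$. Let $J$ be the largest integer with $6\cdot2^J\le K$. We form a set $H$ of *hubs* with integer *sizes* $w_h$. For $j=1,\dots,J$, take $j^2$ hubs of size $2^{J-j}$. Their total size is less than $K$, because $\sum_{j\ge1} j^22^{-j}=6$. Add hubs of size 1 until the total is $K$.

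The graph $G_n$ is complete bipartite, with sides $A$ and $B\cup H$, where $|A|=|B|=n$. Edges from $A$ to $B$ have weight $K$, and edges from $A$ to a hub $h$ have weight $nw_h$. A sweep updates $A$ first. Here $N\sim2n$, $W=4n^2K$ and $w_{\min}=nK$, so $I\sim(2/\beta)\log N$.

The Mahler measure of $Q(z)=a\prod(z-\alpha_i)$ is $M(Q)=|a|\prod\max(1,|\alpha_i|)$. It is multiplicative, and
$$M(Q)\le\|Q\|\le2^{\deg Q}M(Q),$$
where $\|\cdot\|$ is the Euclidean norm of the coefficients. For an algebraic number $\alpha$, $M(\alpha)$ is the measure of its minimal polynomial over $\mathbb Z$. We have $M(\alpha)\ge1/|\alpha|$ for $\alpha\neq0$, and $M(a/r)=r$ for a reduced fraction in $(0,1)$. Only finitely many algebraic numbers have degree and measure below given bounds.

Define
$$\rho(\alpha)=\max\big(|\lambda-\alpha|,\,n^{-1/2}\big),\qquad T=T_{n,\kappa}=\max\left\{0,\ \sup_\alpha\frac{-\log\big(K^{\deg\alpha}\rho(\alpha)\big)}{\log M(\alpha)}\right\},\tag{3.1}$$
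where $\alpha$ ranges over the complex algebraic numbers with $0<|\alpha|<1$.

Put $D=\lfloor1/(2\kappa)\rfloor$, so that $(D+1)\kappa>1/2$. A positive term in (3.1) has $\deg\alpha\le D$ and $|\lambda-\alpha|<1/K$. Hence it has $|\alpha|<2/3$ and $M(\alpha)>3/2$. Its numerator is at most $\frac12\log n$. So $T\le2\log n$, and a positive supremum is attained.

**Theorem 1.** Fix $q\ge2$, $\kappa\in(0,1/2)$, $\epsilon\in(0,1)$ and a compact interval $\mathcal I\subset(0,1)$. There is a constant $C_\epsilon$, depending only on these, such that for all large $n$ and all $\beta\in\mathcal I$ the sweep chain on $G_n$ satisfies
$$|\tau(\epsilon)-T|\le C_\epsilon\log(2+T).$$

The lower bound is Lemma 2 and the upper bound is Lemma 6. Throughout, $C$ and $c$ are positive constants depending only on $q,\kappa,\mathcal I$, and a subscript marks further dependence. We take $n$ large in terms of all fixed parameters.

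Write $|\cdot|$ for the $\ell^1$ norm on $\mathbb R^q$, $e_i$ for the unit vectors, and $u=(1/q,\dots,1/q)$. Set
$$Y_t=\frac1n\sum_{v\in B}e_{X_t(v)},\qquad Z_t=\sum_{h\in H}w_he_{X_t(h)},\qquad S_t=\frac{Y_t}2+\frac{Z_t}{2K}.$$
In sweep $t$ the nodes of $A$ receive independent colors with law $\beta u+\theta S_{t-1}$. Let $F_t$ be their frequency vector. The nodes of $B\cup H$ then receive independent colors with law $p_t=\beta u+\theta F_t$.

By Cauchy–Schwarz, the frequency vector of at least $n$ independent colors has expected $\ell^1$ distance at most $\sqrt{q/n}$ from its mean. Therefore
$$E\big[\,|Y_t-(1-\theta^2)u-\theta^2S_{t-1}|\ \big|\ X_{t-1}\big]\le2\sqrt{q/n}.\tag{3.2}$$
Iterating, and using $\lambda<1/2$, gives
$$S_t=\lambda^tS_0+c_tu+\frac1{2K}\sum_{s=1}^t\lambda^{t-s}Z_s+R_t,\qquad E|R_t|\le2\sqrt{q/n},\tag{3.3}$$
where $c_t$ depends only on $t$ and $\beta$.

**3.3. The lower bound.** The next proof uses only (3.3), the definition of $S_t$, and the fact that $Z_t$ has coordinates in $\{0,\dots,K\}$.

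**Lemma 2.** $\tau(\epsilon)\ge T-C_\epsilon\log(2+T)$.

*Proof.* Assume $T>0$ and let $\alpha$ attain it. Write $d=\deg\alpha$, $M=M(\alpha)$ and $\rho=\rho(\alpha)$, so that $K^{-d}=M^T\rho$. Fix an integer $L\ge15$ with $(6\sqrt q+1)/L<1-\epsilon$. Since $M>3/2$ and $d\le D$, it suffices to prove $\mathrm{dist}(t)>\epsilon$ whenever
$$1\le t\le T,\qquad t^{1-d}M^{T-t}\ge6L^2 .$$

Let $P$ be an integer polynomial of degree less than $t$ with coefficients in $[-K,K]$. On the disc $|z|\le2/3$ we have $|P'|\le9K$, so $|P(\lambda)-P(\alpha)|\le9K\rho$.

Suppose $P(\alpha)\ne0$. Let $a$ be the leading coefficient of the minimal polynomial of $\alpha$, and let $\alpha_i$ be its roots. Then $a^{t-1}\prod_iP(\alpha_i)$ is a nonzero integer, and $|P(\alpha_i)|\le tK\max(1,|\alpha_i|)^{t-1}$. Hence $|P(\alpha)|\ge(tK)^{1-d}M^{-t}\ge6L^2K\rho$. Every such $P$, whether or not it vanishes at $\alpha$, therefore satisfies
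$$\frac{|P(\lambda)|}{2K}\le5\rho\qquad\text{or}\qquad\frac{|P(\lambda)|}{2K}\ge(3L^2-5)\rho.\tag{3.4}$$

Put $b=\lceil2nL\rho\lambda^{-t}\rceil$ and $g=\lambda^tb/(2n)$, so that $L\rho\le g\le2L\rho$. From $1/M\le|\alpha|\le\lambda+1/K$ and $t\le2\log n$ we get $\lambda^{-t}\le2M^t$. Thus $\rho\lambda^{-t}\le2/K$, and $Lb\le8L^2n/K\le n$.

For $j=0,\dots,L-1$, start the chain with $jb$ nodes of $B$ in color 1 and all other nodes in color 2. By (3.3), the first coordinate of $S_t-R_t$ lies in
$$\Sigma_j=\Big\{jg+\frac{c_t}q+\frac{P(\lambda)}{2K}\ :\ \deg P<t,\ \text{coefficients in }\{0,\dots,K\}\Big\}.$$
By (3.4), these sets are at mutual distance at least $(L-5)\rho\ge2L\rho/3$.

Let $\mathcal A_j$ be the set of colorings for which the first coordinate of $S$ is at distance less than $L\rho/3$ from $\Sigma_j$. These sets are disjoint, so $\pi(\mathcal A_j)\le1/L$ for some $j$. From the $j$th start, Markov's inequality gives $\Pr(X_t\in\mathcal A_j)\ge1-6\sqrt q/L$. Hence $\mathrm{dist}(t)>\epsilon$. **Q.E.D.**

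**3.4. Expansions in powers of $\lambda$.** We now show that a nearby algebraic number is the only obstacle to the expansions being dense. Put $\mathbf v=(1,\lambda,\dots,\lambda^{t-1})$ and $t_0=D^2+2D$.

**Lemma 3.** Let $t\ge t_0$, and let $\eta>0$ be smaller than a suitable constant depending on $D$. Suppose that $(2D+3)\eta^{D+1}\sqrt n<1$, and that there are $m\in\mathbb Z^t\setminus\{0\}$ and $x\in\mathbb R$ with
$$\|m-x\mathbf v\|\le\eta,\qquad|x|\le\eta\sqrt n .$$
Then some algebraic $\alpha$ of degree at most $D$ satisfies $M(\alpha)^{t-t_0}\rho(\alpha)\le C\eta^{\deg\alpha}$.

*Proof.* Write $m=(m_0,\dots,m_{t-1})$. Since $m\ne0$, we have $|x|\ge1/2\ge\eta$.

Call the vectors $(m_j,\dots,m_{j+t-r})$, $0\le j<r$, the *$r$-windows*. Each is a multiple of $(1,\lambda,\dots,\lambda^{t-r})$ of norm at most $2|x|$, plus an error of norm at most $\eta$. Expanding their exterior product shows that the volume $V_r$ they span satisfies
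$$V_r\le\eta^r+2r|x|\eta^{r-1}\le(2r+1)|x|\eta^{r-1}.\tag{3.5}$$
The Gram determinant $V_r^2$ is an integer, so $V_{D+1}=0$. Also $V_1>0$. Choose $d\in[1,D]$ with $V_d>0=V_{d+1}$. There is then a primitive integer polynomial $Q=\sum_{j=0}^dQ_jz^j$ with
$$\sum_jQ_jm_{s+j}=0\qquad(0\le s\le t-d-1).\tag{3.6}$$

Identify $\mathbb Z^{t-d+1}$ with the integer polynomials of degree at most $t-d$. Let $\Gamma$ be the lattice spanned by $z^iQ$ for $0\le i\le t-2d$. By Gauss's lemma $\Gamma$ is primitive, that is, it contains every integer point of its real span. A primitive lattice has the same covolume as the lattice of integer vectors orthogonal to it. Here that orthogonal lattice has rank $d$, and by (3.6) it contains the $d$-windows. So $\Gamma$ has covolume at most $V_d$.

The distance from $z^iQ$ to the span of $Q,\dots,z^{i-1}Q$ is $\|PQ\|$ for some real monic $P$. This is at least $M(PQ)\ge M(Q)$. Multiplying these distances and using (3.5), we obtain
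$$M(Q)^{t-2d+1}\le C|x|\eta^{d-1}.$$
Equation (3.6) with $s=0$ gives $|xQ(\lambda)|\le\|Q\|\eta\le2^dM(Q)\eta$. Also $|x|n^{-1/2}\le\eta$. Therefore
$$M(Q)^{t-2d}\max\big(|Q(\lambda)|,n^{-1/2}\big)\le C\eta^d.\tag{3.7}$$
As $\eta$ is small, $Q$ is not constant.

Let $\alpha$ be a root of $Q$ nearest to $\lambda$, with multiplicity $r$. Distinct roots of an integer polynomial $Q$ of degree at most $D$ are at distance at least $cM(Q)^{-D}$ (Mahler 1964, applied to the squarefree part). Every other root is at least half this distance from $\lambda$. Hence $|Q(\lambda)|\ge cM(Q)^{-D^2}|\lambda-\alpha|^r$, and (3.7) yields
$$M(Q)^{t-t_0}\rho(\alpha)^r\le C\eta^d.$$
Finally $M(Q)\ge M(\alpha)^r$ and $d\ge r\deg\alpha$. Take $r$th roots. **Q.E.D.**

**Lemma 4.** For each $\delta\in(0,1)$ there is $C_\delta$ such that the following holds with $t=\lceil T+C_\delta\log(2+T)\rceil$. For every real $y$ there are integers $b_0,\dots,b_{t-1}$ with
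$$\Big|\sum_sb_s\lambda^s-y\Big|\le\frac K{\sqrt n},\qquad\sum_s|b_s|\le|y|+\delta K.$$

*Proof.* Define
$$\Phi(b)=\Big(\frac t{\delta K}\,b,\ \frac{\sqrt n}K\,b\cdot\mathbf v\Big)\in\mathbb R^{t+1},$$
and consider the lattice $\Phi(\mathbb Z^t)$ inside its span. If its covering radius is at most 1, choose $b\in\mathbb Z^t$ with $\Phi(b)$ within distance 1 of $\Phi(y,0,\dots,0)$. This $b$ has both properties.

Suppose the covering radius exceeds 1. For a lattice of rank $t$, the covering radius times the length of a shortest nonzero dual vector is at most $t/2$ (Banaszczyk 1993). So there is a nonzero dual vector $(f,g)\in\mathbb R^t\times\mathbb R$ of length at most $t$. Its inner products with the basis vectors form the nonzero integer vector
$$m=\frac t{\delta K}f+x\mathbf v,\qquad x=\frac{\sqrt n}Kg.$$

Put $\eta=t^2/(\delta K)$. Then $\|m-x\mathbf v\|\le\eta$ and $|x|\le\eta\sqrt n$. Since $t=O(\log n)$ and $(D+1)\kappa>1/2$, we have $\eta^{D+1}\sqrt n\to0$. A large $C_\delta$ ensures $t\ge t_0$, so Lemma 3 applies.

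The resulting $\alpha$ has $|\lambda-\alpha|\le C\eta$. Thus $0<|\alpha|<2/3$ and $M(\alpha)>3/2$. Taking logarithms in Lemma 3 gives
$$(t-t_0)\log M(\alpha)\le-\log\big(K^{\deg\alpha}\rho(\alpha)\big)+C+D\log(t^2/\delta).$$
Hence $t\le T+C'_\delta\log(2+t)$, where $C'_\delta$ does not depend on $C_\delta$. This is false when $C_\delta$ is large enough. **Q.E.D.**

**3.5. The upper bound.** We will steer two copies of the chain together by prescribing the differences of their digits $Z_s$. The next lemma bounds the cost. Part (b) is the reason for the choice of hub sizes.

**Lemma 5.** Let $p,p'$ be laws that give every color probability at least $\beta/q$. Let $\nu\in\mathbb Z^q$ have coordinate sum zero.

(a) Samples of $m$ independent colors from $p$ and from $p'$ are within $C\sqrt m\,|p-p'|$ in total variation. Their count vectors $Z,Z'$ satisfy
$$\mathrm{TV}(Z,Z'+\nu)\le C\big(\sqrt m\,|p-p'|+|\nu|/\sqrt m\big).$$

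(b) Color the hubs of $G_n$ independently from $p$ or from $p'$. The size-weighted count vectors $Z,Z'$ satisfy
$$\mathrm{TV}(Z,Z'+\nu)\le C\big(|p-p'|+|\nu|/K\big).$$

*Proof.* The vector $\nu$ is a sum of $|\nu|/2$ vectors $e_i-e_j$, so for the shift it suffices to treat $e_1-e_2$. Condition on the set $U$ of nodes with color 1 or 2, and on the colors of the other nodes. Let $f$ be the conditional mass function of the first coordinate of $Z$. The shift costs at most $\frac12E\|f-f(\cdot-1)\|_1$.

In (a), $f$ is binomial and hence unimodal. The cost is at most $E\max f\le CE(1+|U|)^{-1/2}\le C/\sqrt m$. The relative entropy of $p$ with respect to $p'$ is at most $(q/\beta)|p-p'|^2$, and Pinsker's inequality gives the rest.

For (b) we bound the shift in a slightly more general setting. Each hub may have its own law $p^h\ge\beta u$, and one hub may be omitted. The Fourier transform of $f$ satisfies
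$$E|\hat f(\omega)|^2=\prod_h\Big(1-\frac{4p^h_1p^h_2}{p^h_1+p^h_2}\sin^2(\pi w_h\omega)\Big)\le\prod_h\Big(1-\frac{2\beta}q\sin^2(\pi w_h\omega)\Big).$$
Suppose $2^{j-J-2}<|\omega|\le2^{j-J-1}$ with $1\le j\le J$. At least $j^2-1$ hubs have size $2^{J-j}$, and for each of them the squared sine is at least $1/2$. By Parseval's identity,
$$E\|f-f(\cdot-1)\|_2^2\le\int_{-1/2}^{1/2}4\pi^2\omega^2E|\hat f(\omega)|^2\,d\omega\le C8^{-J}\Big(1+\sum_{j\ge1}8^j(1-\beta/q)^{j^2-1}\Big)\le\frac C{K^3}.$$
The difference is supported on at most $K+2$ points. By Cauchy–Schwarz, the shift costs at most $C/K$.

Now change the laws of the hubs from $p$ to $p'$ one at a time. Couple the old and new colors of $h$ so that they differ with probability $|p-p'|/2$. When they differ, the two conditional laws of $Z$ are translates of the law without $h$, and they are offset by $w_h(e_i-e_j)$. This step therefore costs at most $C|p-p'|w_h/K$. Sum over $h$. **Q.E.D.**

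**Lemma 6.** $\tau(\epsilon)\le T+C_\epsilon\log(2+T)$.

*Proof.* Fix a small $\delta$ and a large integer $\ell$, and take $t$ from Lemma 4. We couple two copies with arbitrary starts, marking the second by primes.

*Contraction.* For $\ell$ sweeps, couple the update of each node maximally, independently across nodes. Each sweep multiplies $E|S-S'|$ by at most $\theta^2$. Reset the clock to 0 and put $\Delta=S_0-S'_0$. Then $E|\Delta|\le2\theta^{2\ell}$.

*Steering.* Condition on the two present colorings. For each color $i\ge2$, apply Lemma 4 with $y=-2K\lambda^t\Delta(i)$ and set $\nu_s(i)=b_{t-s}$ for $1\le s\le t$. Choose $\nu_s(1)$ so that $\nu_s$ has coordinate sum zero. Define
$$\Delta_s=\lambda^s\Delta+\frac1{2K}\sum_{r=1}^s\lambda^{s-r}\nu_r .$$
Since $\Delta$ also has coordinate sum zero,
$$|\Delta_t|\le\frac q{\sqrt n},\qquad\sum_{s=1}^t\Big(|\Delta_{s-1}|+\frac{|\nu_s|}K\Big)\le C(|\Delta|+\delta).\tag{3.8}$$

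In sweep $s$, update $A$ independently in the two copies. Given $p_s$ and $p'_s$, couple the hubs so as to maximize the probability that $Z_s=Z'_s+\nu_s$. Update $B$ independently. Let $\mathcal E_s$ be the event that the prescribed equality holds in sweeps $1,\dots,s$.

On $\mathcal E_s$, equation (3.3) gives $S_s-S'_s=\Delta_s+R_s-R'_s$. Given the past, the mean of $|p_s-p'_s|$ is at most $|S_{s-1}-S'_{s-1}|+2\sqrt{q/n}$. Lemma 5(b) therefore gives
$$\Pr(\mathcal E_{s-1}\setminus\mathcal E_s)\le C\big(|\Delta_{s-1}|+|\nu_s|/K+n^{-1/2}\big).$$
Sum over $s$, use (3.8), and average over $\Delta$. This yields
$$\Pr(\mathcal E_t^c)\le C\big(\theta^{2\ell}+\delta+tn^{-1/2}\big),\qquad E\big[|S_t-S'_t|;\,\mathcal E_t\big]\le Cn^{-1/2}.$$

*Merging.* Run $\ell$ more contraction sweeps. The last expectation falls to $C\theta^{2\ell}n^{-1/2}$. In one further sweep, couple the two colorings of $A$ maximally as a whole. By Lemma 5(a), the probability that $\mathcal E_t$ holds and this step fails is at most $C\theta^{2\ell}$. Once $A$ agrees, $B\cup H$ can be made to agree too.

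After $t+2\ell+1$ sweeps the copies differ with probability at most $C(\theta^{2\ell}+\delta+tn^{-1/2})$. This is less than $\epsilon$ for suitable fixed $\delta,\ell$ and large $n$. **Q.E.D.**

Lemmas 2 and 6 prove Theorem 1.

## 4. Parameter Settings and Examples

The parameters $q$ and $\epsilon$ affect only the error term of Theorem 1. They remain fixed in this section.

**4.1. Parameter $\beta$.** An irrational $\lambda$ is a *Liouville number* if, for every $w$, infinitely many fractions satisfy $|\lambda-a/r|<r^{-w}$. These numbers have Lebesgue measure zero.

**Corollary 1.** Fix $\beta\in(0,1)$ and consider $G_n$.

(a) If $\lambda$ is algebraic of degree $d<1/(2\kappa)$, there is cutoff, with
$$\tau(\epsilon)=\frac{(1/2-d\kappa)\log n}{\log M(\lambda)}+O(\log\log n).$$
For every other $\lambda$, $\tau(\epsilon)=o(\log n)$.

(b) If $\kappa>1/4$, then $\tau(\epsilon)$ is bounded in $n$ if and only if $\lambda$, or equivalently $(1-\beta)^2$, is irrational and not Liouville.

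*Proof.* (a) For any $M_0$, only finitely many $\alpha\ne\lambda$ have degree at most $D$ and measure at most $M_0$. For large $n$ none of them is within $1/K$ of $\lambda$. So the terms of (3.1) with $\alpha\ne\lambda$ are eventually at most $\log n/(2\log M_0)$, and $M_0$ is arbitrary. If $\lambda$ is algebraic of degree $d$, its own term is $(1/2-d\kappa)\log n/\log M(\lambda)+o(1)$. Apply Theorem 1.

(b) Now $D=1$, so only fractions matter. If $\lambda$ is irrational and not Liouville, there is $w$ with $|\lambda-a/r|\ge r^{-w}$ whenever $r\ge2$. Then $T\le w$. If $\lambda$ is Liouville, take any integer $w$ and a reduced fraction with $|\lambda-a/r|<r^{-w}$ and $r$ large. At $n=r^{2w}$ we get $T\ge(1-2\kappa)w-1$, so $T$ is unbounded. Rational $\lambda$ is covered by (a). **Q.E.D.**

For example, take $\kappa=1/3$. The default setting $\beta=0.9$ of *StochColor* needs $(1+o(1))\log n/(6\log200)$ sweeps. The smaller noise $\beta=1/\sqrt2$ needs only a bounded number.

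Now let $\kappa>1/4$, and consider any upper bound on $\tau(\epsilon)$ that is non-increasing in $\beta$. Its value on $G_n$ at a given $\beta$ is at least the mixing time at any larger rational noise, which is $\Omega(\log N)$. It therefore cannot improve the order of $I$, although the true mixing time is bounded for almost every $\beta$.

**4.2. Small changes in $\beta$.** Theorem 1 is uniform in $\beta$, so the noise may vary with $n$.

**Corollary 2.** (a) Let $\beta\in(0,1)$ be rational, let $0<\gamma<1/2$, and let $\max(\gamma,1/4)<\kappa<1/2$. On $G_n$ the mixing time is $\Theta(\log N)$ at noise $\beta$ and $O(1)$ at noise $\beta\pm N^{-\gamma}$.

(b) On every graph, for every order and all $\beta,\beta'\in\mathcal I$,
$$\sup_t|\mathrm{dist}_\beta(t)-\mathrm{dist}_{\beta'}(t)|\le\frac2N+C\sqrt{N\log N}\,|\beta-\beta'|.$$
In particular, a change of $N^{-\gamma}$ with $\gamma>1/2$ moves $\mathrm{dist}(t)$ by $o(1)$, uniformly in $t$.

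*Proof.* (a) The first claim is Corollary 1(a). The perturbed value $\lambda'$ differs from $\lambda$ by $\Theta(n^{-\gamma})$, which is much larger than $1/K$. A fraction $a/r$ within $1/K$ of $\lambda'$ thus satisfies $0<|a/r-\lambda|=O(n^{-\gamma})$. Since $\lambda$ is a fixed rational, $r=\Omega(n^\gamma)$. Hence $T=O(1)$ at $\lambda'$.

(b) By Lemma 1 there is $t_1\le C\log N$ such that both distances are at most $1/N$ for $t\ge t_1$. Up to time $t_1$ the noise enters only through $Nt_1$ independent coins. By Pinsker's inequality, the two trajectories from a common start are within $C\sqrt{Nt_1}\,|\beta-\beta'|$ in total variation. The two steady states are then within this amount plus $2/N$. The triangle inequality finishes the proof. **Q.E.D.**

**4.3. Unweighted graphs.** Heavy edges can be replaced by many paths of length two.

**Theorem 2.** There is a sequence of connected unweighted bipartite graphs with $N\to\infty$, swept one side after the other, such that for every $q\ge2$, every $\epsilon\in(0,1)$ and every algebraic $\beta\in(0,1)$,
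$$\frac{\tau(\epsilon)}{\log N}\longrightarrow\frac1{4\log M(\lambda)}.$$

*Proof.* Fix $\kappa<1/4$ for now, and put $k=\lceil n^{2\kappa}\rceil$ and $K=\lceil n^\kappa\rceil$. Take sets $B$, $A$ and $H$ with $n$, $(k-1)n$ and $k$ nodes, and join $A$ completely to $B$. Give each $v\in B$ its own $(k+1)n$ *relays*, each adjacent to $v$ and to all of $H$. A sweep updates $A$ and the relays first, and then $B\cup H$. We have $\log N\sim(2+2\kappa)\log n$.

Let $Y_t$ be the frequency vector on $B$, let $Z_t$ be the count vector on $H$, and put $S_t=Y_t/2+Z_t/(2k)$. In sweep $t$, the frequency vectors $F^A$ on $A$ and $F^R$ on the relays have conditional means
$$\beta u+\theta Y_{t-1}\qquad\text{and}\qquad\beta u+\theta\,\frac{Y_{t-1}+Z_{t-1}}{k+1}.$$
The nodes of $B$ then receive independent colors with average law $\beta u+\theta\big(\frac{k-1}{2k}F^A+\frac{k+1}{2k}F^R\big)$. The hubs receive independent colors with law $p_t=\beta u+\theta F^R$. Hence (3.2) and (3.3) hold with $k$ in place of $K$. We claim that, for fixed $\beta,q,\epsilon$,
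$$T_{n,2\kappa}-o(\log n)\le\tau(\epsilon)\le T_{n,\kappa}+\frac{4\kappa\log n}{\log(1/\theta)}+o(\log n).\tag{4.1}$$

The proof of Lemma 2, with $2\kappa$ in place of $\kappa$, gives the lower bound. For the upper bound, note that $(Y_t,Z_t)$ is a Markov chain, by symmetry. We first couple two copies of this pair. While doing so we may replace a coloring by any other with the same $(Y,Z)$.

*Contraction.* Run the identity coupling for $\lceil2\log k/\log(1/\theta)\rceil$ sweeps. Each node then disagrees with probability at most $k^{-2}$. With probability at least $1-3/k$ we have $Z=Z'$ and $|Y-Y'|\le1/k$.

*Steering.* On this event, proceed as in Lemma 6. Use $k$ in place of $K$ in the definitions of $y$ and $\Delta_s$, but apply Lemma 4 with $K$ and $T_{n,\kappa}$. This gives $\sum_s|\nu_s|\le C(1+\delta K)$ and $|\Delta_t|\le q/\sqrt n$. Put $\nu_0=0$, and append one sweep with $\nu_{t+1}=0$.

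On $\mathcal E_{s-1}$ the conditional mean of $|p_s-p'_s|$ is at most $(2+|\nu_{s-1}|)/k+2\sqrt{q/n}$. By Lemma 5(a), the total failure probability is at most
$$C\sum_{s=1}^{t+1}\Big(\frac{1+|\nu_{s-1}|+|\nu_s|}{\sqrt k}+\sqrt{k/n}\Big)\le C\delta+o(1).$$
On $\mathcal E_{t+1}$ we have $Z=Z'$, and $E[|Y-Y'|;\mathcal E_{t+1}]\le Cn^{-1/2}$.

*Merging.* On $\mathcal E_{t+1}$, rearrange the colorings so that the hubs agree and only a fraction $|Y-Y'|/2$ of $B$ disagrees. Run the identity coupling for $\ell$ sweeps. Each sweep multiplies the larger of the expected fractions of disagreement on $B$ and on $H$ by at most $\theta^2$. The hubs therefore end in disagreement with probability at most $Ck/\sqrt n=o(1)$.

In the last of these sweeps, postpone drawing the fresh colors on $B$. The counts on the other nodes of $B$ differ by a vector $\nu$ with $E[|\nu|;\mathcal E_{t+1}]\le C\theta^{2\ell}\sqrt n$. With probability $1-o(1)$, at least $\beta n/2$ nodes of $B$ take fresh colors. By Lemma 5(a), these colors can be coupled to cancel $\nu$, with failure probability at most $C|\nu|/\sqrt n$.

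Altogether $(Y,Z)=(Y',Z')$ except with probability $C(\delta+\theta^{2\ell})+o(1)$. The laws of the original colorings at this time can therefore be coupled to have equal $(Y,Z)$ with the same probability.

*Forgetting the arrangement.* The coloring of $B\cup H$ is also a Markov chain. Its kernel $\bar P$ depends on the present hub colors only through $Z$.

Let $\sigma$ transpose two nodes $v,v'\in B$. Call a sweep *bad* if some hub chooses a relay of $v$ or $v'$, or if one of $v,v'$ chooses a relay that chose it. This has probability at most $2k/n+1/k\le3/k$.

Exchange the random choices of $v$ and its relays with those of $v'$ and its relays. This map preserves probability and badness. On a sweep that is not bad, it exchanges the new colors of $v$ and $v'$ and fixes the rest of $B\cup H$. So $\bar P(x,\cdot)$ is a $\sigma$-invariant measure plus a nonnegative measure $\mu_x$ of mass at most $3/k$. Since $\bar P$ commutes with $\sigma$,
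$$\bar P^{s}(x,\cdot)-\bar P^{s}(\sigma x,\cdot)=\sum_y\mu_x(y)\big(\bar P^{s-1}(y,\cdot)-\bar P^{s-1}(\sigma y,\cdot)\big).$$
By induction, $\bar P^s(x,\cdot)$ and $\bar P^s(\sigma x,\cdot)$ are within $(3/k)^s$ in total variation.

Any rearrangement of $B$ is a product of at most $n$ transpositions. Two colorings with equal $(Y,Z)$ thus lead to laws on $B\cup H$ that are within $n(3/k)^s=o(1)$ after $s=\lceil1/\kappa\rceil$ sweeps. One more sweep makes all nodes agree. Choosing $\delta$ small and $\ell$ large proves (4.1).

Now let $\beta$ be algebraic. By (4.1) and the proof of Corollary 1(a), the lower and upper limits of $\tau(\epsilon)/\log N$ as $n\to\infty$ both lie within $a_\beta\kappa$ of $1/(4\log M(\lambda))$, where $a_\beta$ depends only on $\beta$.

Enumerate the triples $(\beta,q,\epsilon)$ with $\beta$ algebraic and $\epsilon$ rational. For the $j$th graph take $\kappa=1/(j+4)$, and take $n\ge j$ so large that the error is at most $a_\beta\kappa+1/j$ for each of the first $j$ triples. This proves the theorem for rational $\epsilon$. Monotonicity in $\epsilon$ gives the rest. **Q.E.D.**

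Table 1 lists the measures over the range of $\beta$ tested by Pathak et al. A larger measure means asymptotically faster mixing, both in Corollary 1 and in Theorem 2.

| $\beta$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|---|---|
| $\lambda$ | 81/200 | 8/25 | 49/200 | 9/50 | 1/8 | 2/25 | 9/200 | 1/50 | 1/200 |
| $M(\lambda)$ | 200 | 25 | 200 | 50 | 8 | 25 | 200 | 50 | 200 |

TABLE 1. To leading order, $\beta=0.1$ mixes as fast as $\beta=0.9$, and $\beta=0.5$ is the slowest of these settings.

## 5. Conclusions and future directions

For fixed noise and error, the first loop of *StochColor* never needs more than $O(\log N)$ sweeps. Within that range, the true number on a single sequence of graphs can be decided by how well $(1-\beta)^2/2$ is approximated by algebraic numbers. A count that has the right order on every weighted graph can therefore be neither monotone in $\beta$ nor stable under changes of size $N^{-\gamma}$ with $\gamma<1/2$.

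Our examples have unbounded degrees and are swept one side after the other. We do not know whether arithmetic can matter at bounded degree, or for a typical order of the nodes. It is also open whether unweighted graphs can show the full gap between bounded and logarithmic time, and whether the error term in Theorem 1 can be reduced to a constant.

## References

W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.

A. Blanca and M. T. Rafid. Mixing and cutoff for the systematic scan dynamics of the mean-field ferromagnetic Potts model. arXiv:2607.09841, 2026.

E. Breuillard and P. P. Varjú. Entropy of Bernoulli convolutions and uniform exponential growth of linear groups. *J. Anal. Math.* 140, 2020.

E. Breuillard and P. P. Varjú. Cut-off phenomenon for the ax+b Markov chain over a finite field. *Probab. Theory Related Fields* 184, 2022.

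P. Caddeo and E. Lubetzky. The noisy voter model with general initial conditions. arXiv:2507.16188, 2025.

F. Chung, P. Diaconis and R. Graham. Random walks arising in random number generation. *Ann. Probab.* 15, 1987.

J. T. Cox, Y. Peres and J. E. Steif. Cutoff for the noisy voter model. *Ann. Appl. Probab.* 26, 2016.

H. Davenport and W. M. Schmidt. Approximation to real numbers by algebraic integers. *Acta Arith.* 15, 1969.

J. Ding and Y. Peres. Sensitivity of mixing times. *Electron. Commun. Probab.* 18, 2013.

M. Dyer, L. A. Goldberg and M. Jerrum. Dobrushin conditions and systematic scan. *Combin. Probab. Comput.* 17, 2008.

S. Eberhard and P. P. Varjú. Mixing time of the Chung–Diaconis–Graham random process. *Probab. Theory Related Fields* 179, 2021.

P. Erdős. On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* 61, 1939.

A. M. Garsia. Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.* 102, 1962.

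B. L. Granovsky and N. Madras. The noisy voter model. *Stochastic Process. Appl.* 55, 1995.

J. Hermon and Y. Peres. On sensitivity of mixing times and cutoff. *Electron. J. Probab.* 23, 2018.

K. Mahler. An inequality for the discriminant of a polynomial. *Michigan Math. J.* 11, 1964.

N. Pathak, A. Banerjee and J. Srivastava. StochColor: Stochastic Coloring based Graph Partitioning. Technical Report 10-011, University of Minnesota, 2010.

H. Ramadas. Mixing of the noisy voter model. arXiv:1403.1991, 2014.

J. Schleischitz. An equivalence principle between polynomial and simultaneous Diophantine approximation. arXiv:1704.00055, 2017.

B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* 142, 1995.

F. E. Su. Convergence of random walks on the circle generated by an irrational rotation. *Trans. Amer. Math. Soc.* 350, 1998.
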